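# Profile-Based Bandits: Minimax Regret for Every Noise Covariance, and the Advantage of Observing the Played Action

Claude

*Autonomous unpublished manuscript*

## Abstract

In a profile-based bandit, each of $K$ actions has a fixed but unknown feature vector in $\mathbb R^d$. Rewards are linear in these vectors, and the agent sees only noisy samples of them. We determine the minimax regret, up to logarithmic factors, for Gaussian samples with any covariance $\Sigma$ and for all three delivery scenarios of Lamprier, Gisselbrecht and Gallinari (2018). It is $\sqrt{T\min\{K,N\}}$, where

$$N=d+p^{-2/3}\operatorname{tr}\Sigma^{2/3}+p^{-1}\|\Sigma\|_F$$

if each action delivers a sample with probability $p$, and

$$N=d+K^{1/2}\operatorname{tr}\Sigma^{1/2}+(Kd)^{1/3}\operatorname{tr}\Sigma^{2/3}+K\|\Sigma\|_F$$

if only the played action does. The price of unknown profiles therefore depends on the whole noise spectrum. At equal sampling rates, observing the played action can reduce the regret by a power of the dimension. The upper bounds are attained in polynomial time and extend to arbitrary bounded samples.

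**Keywords:** Stochastic Linear Bandits, Unknown Profiles, Minimax Regret, Instrumental Variables

## 1. Introduction

Known features reduce the regret of a $K$-armed bandit from order $\sqrt{KT}$ to order $\sqrt{dT}$, up to logarithms. Lamprier et al. (2018) asked whether this benefit survives when the features, called profiles, must themselves be estimated. They studied three ways of receiving profile samples: from every action, from randomly chosen actions, and from the played action only.

Their experiments suggest that the samples help. They also suggest that samples from the played action can be worth more than equally many samples from random actions. Their theory leaves both points open. When only the played action is observed, their bound is $\tilde O(d\sqrt{KT})$. This is worse than ignoring the samples, and it equals their bound for random delivery at the same rate.

We settle both points in the minimax sense. The paper makes three contributions:

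- We construct confidence intervals for the reward of an action that is not played, using noisy profiles only. A test decides which actions receive an interval, and no rank or conditioning assumption is needed.
- We derive a polynomial-time policy and prove matching lower bounds, for every noise covariance and all three scenarios.
- We separate the scenarios. With $K=d^2$, $\Sigma=I/d$ and one sample per step on average, the minimax regret is $\tilde\Theta(d^{5/6}\sqrt T)$ under random delivery and $\tilde\Theta(d^{3/4}\sqrt T)$ when the played action is observed. The best earlier guarantee we know of is $O(d\sqrt T)$.

Section 2 reviews earlier work. Section 3 presents the intervals, the policy and the regret bounds. Section 4 works out examples. Proofs are in the appendix.

## 2. Background: Linear Bandits with Inexact Features

Without features, the minimax regret is of order $\sqrt{KT}$ (Audibert and Bubeck, 2009). With known features, elimination in phases (Even-Dar et al., 2006) combined with optimal design gives $\tilde O(\sqrt{dT})$ (Lattimore and Szepesvári, 2020).

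For unknown profiles and samples of bounded norm, the `SampLinUCB` policy of Lamprier et al. (2018) has regret bound $\tilde O(d\sqrt{T/p})$, where $p$ is the delivery probability. When only the played action is observed, $p$ is replaced by $1/K$. They give no lower bound.

Later tools improve on this. Lattimore et al. (2020) show that features which predict rewards up to $\varepsilon$ cost an additional $\tilde O(\varepsilon\sqrt d\,T)$, and that the factor $\sqrt d$ is unavoidable for arbitrary errors. Estimated features can be treated as misspecified ones, as Hanna et al. (2022) do for unknown context distributions. Applied phase by phase to empirical profiles, this argument gives $\tilde O(\sqrt{dT(1+\|\Sigma\|/p)})$. Together with $\sqrt{KT}$, it is the best guarantee we know how to obtain from the literature. Other work on noisy or masked features (Kim et al., 2017; Guo et al., 2023; Dasarathy et al., 2026) concerns features that are redrawn at every step, so that repeated samples of one vector are not available.

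Regressing rewards on noisy profiles is a two-sample instrumental variable problem, with actions as instruments. Sample splitting is a classical remedy for its bias (Angrist and Krueger, 1995). Regularized and cross-fold estimators have been developed for many weak experiments (Peysakhovich and Eckles, 2018; Bibaut et al., 2023; Schur et al., 2026), and our estimator belongs to this family. The closest analysis, by Schur et al., proves consistency in fixed dimension under identification conditions. We need finite-sample predictions for individual actions, with sharp dependence on the dimension and without identification.

## 3. Minimax Regret with Unknown Profiles

Let $K,d\ge2$ and $T\ge K$. An instance consists of profiles $\mu_1,\dots,\mu_K\in\mathbb R^d$ and a parameter $\beta$, with $\|\beta\|\le1$ and $|\mu_i^\top\beta|\le1$ for all $i$. Playing $i_t$ yields the reward $\mu_{i_t}^\top\beta+\eta_t$, where $\eta_t\sim\mathcal N(0,1)$. A sample of action $i$ has law $\mathcal N(\mu_i,\Sigma)$, where $\Sigma\succeq0$ is known. All noises are independent. The delivery scenarios are:

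- **Case 1:** all actions deliver a sample at each step. We set $p=1$.
- **Case 2:** each action delivers a sample at each step independently with a known probability $p$.
- **Case 3:** an action delivers one sample after each time it is played. We set $p=1/K$.

The pseudo-regret is $T\max_i\mu_i^\top\beta-\sum_t\mu_{i_t}^\top\beta$. The minimax regret $R_T^\star$ is the infimum over policies of its largest expectation over instances.

Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Sigma$, and put $s_\alpha=\operatorname{tr}\Sigma^\alpha=\sum_k\sigma_k^{2\alpha}$. The *effective number of actions* is

$$N=\begin{cases}N_{\rm pas}(p)=d+p^{-2/3}s_{2/3}+p^{-1}\|\Sigma\|_F&\text{in cases 1 and 2,}\\[2pt] N_{\rm act}=d+K^{1/2}s_{1/2}+(Kd)^{1/3}s_{2/3}+K\|\Sigma\|_F&\text{in case 3.}\end{cases}\tag{1}$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_H^2=x^\top Hx$, and $\ell=\lceil20\log(KdT)\rceil$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

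### 3.1. Confidence Intervals

Fix an accuracy $\Delta\le1$. We want to predict the reward of a *target* action, with profile $\mu$, from the rewards of $m$ other *reference* actions. Their profiles are the rows of $M\in\mathbb R^{m\times d}$.

Averaging $n$ samples of each reference action, twice, gives independent matrices $X_1=M+E_1$ and $X_2=M+E_2$. Averaging $n'$ samples of the target gives $\hat x=\mu+e$. The rows of $E_1,E_2$ have covariance $C=\Sigma/n$, and $e$ has covariance $C'=\Sigma/n'$. Let $\bar y\in\mathbb R^m$ contain the averages of $n_r$ rewards of each reference action.

We use the ridge matrix

$$\Lambda=2^{-12}\Delta^2\Lambda_0,\qquad \Lambda_0=\frac13\Big(\frac Id+\frac{\Sigma^{1/2}}{s_{1/2}}+\frac{\Sigma^{2/3}}{s_{2/3}}\Big),$$

with $\Lambda_0=I/d$ if $\Sigma=0$. It satisfies

$$\operatorname{tr}\Lambda_0=1,\qquad \operatorname{tr}(\Lambda_0^{-1}\Sigma)\le3s_{1/2}^2,\qquad \operatorname{tr}(\Lambda_0^{-2}\Sigma^2)\le9s_{2/3}^3.\tag{2}$$

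The first trace will control the bias and the other two the variance. This is the source of the powers $1/2$ and $2/3$ in (1). Define

$$\hat V=\Lambda+\frac{X_1^\top X_2}{m},\qquad\hat\theta=\hat V^{-1}\hat x,\qquad a=\frac{X_2\hat\theta}{m},\qquad \hat f=a^\top\bar y,\qquad v=m\|a\|^2+\|\hat\theta\|^2_{\Lambda+C}.$$

The prediction $\hat f$ may be badly biased for some targets, including the best action. To detect this, we compute an independent copy $(\tilde\theta,\tilde v)$ of $(\hat\theta,v)$ from fresh samples of the same actions. Given a threshold $D$, the target is *certified* if both inverses exist and

$$v\le D,\qquad\tilde v\le D,\qquad\langle\Lambda\hat\theta,\Lambda\tilde\theta\rangle\le\Delta^2/16.\tag{3}$$

Throughout this subsection we assume that, for a large universal constant $c_0$,

$$\begin{aligned}
m&\ge c_0\ell\,\big(d+\|\Lambda^{-1}C\|_F^2\big),&&\text{(C1)}\\
D&\ge c_0\big(d+\operatorname{tr}\Lambda^{-1}(C+C')+\operatorname{tr}\Lambda^{-2}CC'\big),&&\text{(C2)}\\
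\Delta^2&\ge c_0\ell\psi,\quad\text{where }\psi=\|C'\|_F+\tfrac Dm\big(\|C\|_F+\|\Lambda\|_F\big),&&\text{(C3)}\\
mn_r\Delta^2&\ge c_0\ell D.&&\text{(C4)}
\end{aligned}$$

For the analysis, let $G=M^\top M/m$, $V=\Lambda+G$ and $H=V+C$. The main difficulty is that $\hat\theta$ depends on the noise matrices it multiplies. The first proposition shows that this dependence costs only logarithmic factors. It does not require $\hat V$ to approximate $V$ in operator norm.

**Proposition 1.** *Fix $x\in\mathbb R^d$ and a matrix $B$ with $d$ columns. With probability $1-O(de^{-\ell})$, the matrix $\hat V$ is invertible and $\theta=\hat V^{-1}x$ satisfies*

$$\|\theta\|_H\le2\|V^{-1}x\|_H,\qquad \|X_2\theta\|^2/m+\|\theta\|_{\Lambda+C}^2\asymp\|\theta\|_H^2,$$

$$\frac{\|BE_1^\top X_2\theta\|}{m}\le36\sqrt{\frac\ell m}\,\|BC^{1/2}\|_F\|\theta\|_H,\qquad\frac{\|BM^\top E_2\theta\|}{m}\le9\sqrt{\frac\ell m}\,\|BG^{1/2}\|_F\|\theta\|_H.$$

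**Proof.** See Appendix A.1. ∎

It follows that certified predictions are accurate, whatever the profiles are.

**Proposition 2.** *The probability that the target is certified and $|\hat f-\mu^\top\beta|>\Delta$ is $O(de^{-\ell})$.*

**Proof.** See Appendix A.2. ∎

Certification is also frequent, provided the reference actions are chosen at random.

**Proposition 3.** *Let $U$ be any set of more than $m$ actions. Draw the reference set $\mathcal I$ uniformly among the $m$-subsets of $U$, and the target uniformly in $U\setminus\mathcal I$. The target is certified with probability at least $1/2$.*

**Proof.** See Appendix A.3. ∎

### 3.2. CertElim

The policy draws reference sets until few actions remain uncertified, and evaluates those directly. Let $\bar\ell=c_1\ell$, with $c_1$ sufficiently large compared with $c_0$. Put $\nu'=pN$ and

$$m_0=N,\ \ \nu=pN\ \ \text{(cases 1 and 2)};\qquad m_0=\max\{d,N\|\Lambda_0\|_F\},\ \ \nu=N/m_0\ \ \text{(case 3)}.$$

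At accuracy $\Delta$, the parameters are

$$m=\lceil\bar\ell m_0\rceil,\quad n=\Big\lceil\frac{\bar\ell\nu}{\Delta^2}\Big\rceil,\quad n'=\Big\lceil\frac{\bar\ell\nu'}{\Delta^2}\Big\rceil,\quad n_r=\Big\lceil\frac{\bar\ell N}{m\Delta^2}\Big\rceil,\quad D=2c_0N.\tag{4}$$

The advantage of case 3 is that the agent can use a small reference set and measure it precisely.

**Algorithm 1: `CertElim`.** Start with $\mathcal A=\{1,\dots,K\}$. For $\Delta=\frac12,\frac14,\dots$, until step $T$, run the following phase.

1. Set $U=\mathcal A$. If $N>K$, go to step 3.
2. While $|U|>m$, run a *trial*:
   - Draw a uniform $m$-subset $\mathcal I$ of $U$.
   - Collect $4n$ fresh samples of each action in $\mathcal I$, and $2n'$ of each action in $U\setminus\mathcal I$. In case 3, do so by playing them. Otherwise wait for the samples, playing any action of $\mathcal A$.
   - Play each action of $\mathcal I$ another $n_r$ times.
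   - For each certified $j\in U\setminus\mathcal I$, record its prediction $\hat f_j$ and remove $j$ from $U$.
3. Play each $j\in U$ exactly $\lceil2\ell/\Delta^2\rceil$ times, and let $\hat f_j$ be its average reward.
4. Keep in $\mathcal A$ the actions with $\hat f_j\ge\max_{i\in\mathcal A}\hat f_i-2\Delta$.

### 3.3. Regret

**Theorem 4 (Minimax regret in the three delivery scenarios).** *For every covariance $\Sigma$, with $N$ given by (1), the expected pseudo-regret of `CertElim` is*

$$O\Big(\ell^{3/2}\sqrt{T\min\{K,N\}}+\ell^2/p\Big).$$

*Conversely, provided that $pT\ge\log K$ in case 2,*

$$R_T^\star\gtrsim\frac{\sqrt{T\min\{K,N\}}}{\log(Kd)}.$$

**Proof.** The upper bound is proved in Appendix A.4, and the lower bound in Appendix A.5. ∎

Thus $R_T^\star=\tilde\Theta(\sqrt{T\min\{K,N\}})$ once $T\ge\max\{K,p^{-2}\}$. This condition implies $pT\ge\sqrt K\ge\log K$.

Each term of (1) corresponds to a different obstacle.

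- The term $d$ is the cost of learning $\beta$.
- The Frobenius term is the cost of noticing that one profile differs from the others.
- The fractional traces arise when all profiles look alike and $\beta$ points along one of them. The agent must then detect a correlation between a poor estimate of that profile and a poor estimate of $\beta$.
- The term $(Kd)^{1/3}s_{2/3}$ arises because the other coordinates can mask the noisy ones. Concentrating samples on far fewer than $d$ actions is then useless.

### 3.4. Extension to bounded samples and unequal delivery probabilities

The upper bound does not depend on Gaussianity, apart from a longer initial period. In particular, it applies to the bounded samples of Lamprier et al. (2018).

**Proposition 5.** *Suppose that the samples of action $i$ are i.i.d. from an unknown law with mean $\mu_i$, covariance $\Sigma_i\preceq\Sigma$ and support in the ball of known radius $L$. For every $\delta\in(0,1)$, a variant of `CertElim` has, with probability $1-\delta-O(1/T)$, pseudo-regret*

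$$O\big(\ell^{3/2}\sqrt{T\min\{K,N\}}\big)+\operatorname{poly}(K,L,1/p,\ell,1/\delta).$$

**Proof.** See Appendix A.6. ∎

Lamprier et al. define case 2 with one probability per action, but analyze equal probabilities only. In the Gaussian model, the general answer is as follows.

**Proposition 6.** *Let action $i$ deliver samples with known probability $p_i$, where $0<p_1\le\dots\le p_K$. Let $k^\star$ be the largest $k\le K$ with $k\le N_{\rm pas}(p_k)$. For $T\ge\max\{K,p_1^{-2}\}$, the minimax regret is $\tilde\Theta(\sqrt{k^\star T})$.*

**Proof.** See Appendix A.7. ∎

## 4. Examples

Logarithmic factors are ignored in this section, and $T$ is large.

**Isotropic noise.** Let $\Sigma=\sigma^2I$ and $q=\sigma^2/p$. In case 3, the third term of (1) equals $(d\sqrt q)^{4/3}K^{-1/3}$, so it can be dropped inside $\min\{K,\cdot\}$. The effective numbers of actions become

$$d+d\,q^{2/3}+\sqrt d\,q\quad\text{(cases 1 and 2)},\qquad d+d\,q^{1/2}+\sqrt d\,q\quad\text{(case 3)}.$$

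Unknown profiles are free when $q\le1$. For larger $q$, both expressions improve on the value $d+dq$ given by the misspecification argument.

For $K=d^2$, $\Sigma=I/d$ and $p=1/K$, we obtain:

| Guarantee | Regret divided by $\sqrt T$ |
|---|---|
| `SampLinUCB` bound, for samples of constant norm | $d^2$ |
| Ignoring the samples | $d$ |
| Misspecification argument | $d$ |
| Minimax rate, case 2 | $d^{5/6}$ |
| Minimax rate, case 3 | $d^{3/4}$ |

If the same total variance is concentrated in one direction, then $N\ge K$ and the samples are useless in both cases. A bound on the norm of the noise therefore does not determine the regret.

**General noise.** For $d\le K$ we have $N_{\rm act}\lesssim N_{\rm pas}(1/K)$, because $x^{1/2}\le1+x^{2/3}$. So observing the played action is never worse than random delivery at the same rate.

Hölder's inequality gives $s_{1/2}^2\le d^{1/2}s_{2/3}^{3/2}$. Hence, in case 3, the samples improve on $\sqrt{KT}$ exactly when

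$$\|\Sigma\|_F\ll1\qquad\text{and}\qquad K\gg d+d^{1/2}s_{2/3}^{3/2}.$$

## 5. Conclusion

The difficulty of a profile-based bandit is described by an explicit function of the noise spectrum and the delivery scenario. This function tells when unknown profiles are free, when their samples are useless, and how much is gained by observing the played action. We have not optimized the logarithmic factors or the initial period. The lower bounds are proved for Gaussian samples, and instance-dependent rates remain open.

## Appendix A. Proofs

We use two standard consequences of Gaussian concentration (Davidson and Szarek, 2001). A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries.

**(G1)** If $\Gamma$ is standard Gaussian with at most $\ell$ columns and $B$ is fixed, then $\|B\Gamma\|_F\le3\sqrt\ell\,\|B\|_F$ with probability at least $1-e^{-\ell}$.

**(G2)** The singular values of a standard Gaussian $k\times k'$ matrix, $k\ge k'$, lie within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

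### A.1. Proof of Proposition 1

Write $E_i=Z_iC^{1/2}$, with $Z_1,Z_2$ independent and standard Gaussian. By (G2) and (C1), $\|Z_2\|\le3\sqrt m$ with probability $1-O(e^{-\ell})$. On this event, for all $q$,

$$\Big|\,\|X_2q\|/\sqrt m-\|q\|_G\Big|\le3\|q\|_C.$$

This proves the stated norm equivalence, and also $\|X_2q\|\le4\sqrt m\|q\|_H$.

Let $W=\hat V-V=(E_1^\top X_2+M^\top E_2)/m$ and $J=-V^{-1}W$. For a fixed vector $q_0$, put $q_t=J^tq_0$. We study this sequence by Gaussian conditioning, as in Bolthausen (2014).

Computing $q_{t+1}$ from $q_t$ takes two queries: one multiplies $Z_2$ by $C^{1/2}q_t$, and the other multiplies $Z_1^\top$ by $X_2q_t$. Each query is a function of earlier answers, and each matrix is queried from one side only. Orthonormalize the queries to each matrix. By rotation invariance, the image of each new unit direction is a standard Gaussian vector, independent of all earlier answers. When a query brings no new direction, append an independent Gaussian vector instead.

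This yields standard Gaussian matrices $\Gamma_1,\Gamma_2$ with $\ell$ columns such that, for $t<\ell$,

$$Z_1^\top X_2q_t=\Gamma_1\alpha_t,\quad\|\alpha_t\|=\|X_2q_t\|,\qquad E_2q_t=\Gamma_2\alpha'_t,\quad\|\alpha'_t\|=\|q_t\|_C.$$

Apply (G1) to $BC^{1/2}\Gamma_1$ and $BM^\top\Gamma_2$. With probability $1-O(e^{-\ell})$, every $q\in\{q_0,\dots,q_{\ell-1}\}$ satisfies

$$\frac{\|BE_1^\top X_2q\|}m\le12\sqrt{\frac\ell m}\|BC^{1/2}\|_F\|q\|_H,\qquad\frac{\|BM^\top E_2q\|}m\le3\sqrt{\frac\ell m}\|BG^{1/2}\|_F\|q\|_H.\tag{5}$$

We also use (5) with $H^{1/2}V^{-1}$ in place of $B$. We have $C,G\preceq H$. Since $V\succeq\Lambda$ and $\Lambda$ commutes with $C$,

$$\|H^{1/2}V^{-1}H^{1/2}\|_F=\|I+V^{-1/2}CV^{-1/2}\|_F\le\sqrt d+\|\Lambda^{-1}C\|_F.$$

By (C1), it follows that $\|q_{t+1}\|_H\le\frac14\|q_t\|_H$ for $t<\ell$.

Take a union bound over $d+1$ starting vectors: $V^{-1}x$ and an $H$-orthonormal basis $u_1,\dots,u_d$. The basis vectors show that $J^\ell$ has $H$-operator norm at most $\sqrt d\,4^{-\ell}<1$. Hence $\hat V=V(I-J)$ is invertible.

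Now let $q_0=V^{-1}x$. Iterating $\theta=q_0+J\theta$ gives

$$\theta=\sum_{t<\ell}q_t+J^\ell\theta,\qquad J^\ell\theta=\sum_k w_ku_k,\qquad\sum_k|w_k|\le d\,4^{-\ell}\|\theta\|_H\le\tfrac13\|\theta\|_H.$$

Thus $\|\theta-q_0\|_H\le\frac13\|q_0\|_H+\frac13\|\theta\|_H$, so the norms of $\theta$ and $q_0$ are within a factor 2 of each other. Consequently $\sum_{t<\ell}\|q_t\|_H+\sum_k|w_k|\le3\|\theta\|_H$. Since (5) holds for each $q_t$ and each $u_k$, the triangle inequality gives the last two claims. ∎

### A.2. Proof of Proposition 2

Let $P=\Lambda V^{-1}$ and $b=P\mu$. The equation $\hat V\hat\theta=\mu+e$ gives

$$\mu-M^\top a=\Lambda\hat\theta-e+E_1^\top a,\qquad\Lambda\hat\theta=b+\xi,\qquad\xi=P(e-W\hat\theta).\tag{6}$$

Define $\tilde\xi$ in the same way for the second copy, and put

$$\Omega=P\big(C'+\tfrac Dm(C+G)\big)P^\top.$$

Apply (G1) to $e$, and Proposition 1 conditionally on $e$. For any fixed $B$, outside an event of probability $O(de^{-\ell})$,

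$$v\le D\quad\Longrightarrow\quad\|\hat\theta\|_H^2\lesssim D\ \text{ and }\ \|B\xi\|\lesssim\sqrt\ell\,\|B\Omega^{1/2}\|_F.\tag{7}$$

We claim that $\|\Omega\|_F\le\psi$. First, $PGP^\top\preceq\Lambda V^{-1}\Lambda\preceq\Lambda$. Second,

$$P\Sigma^{1/2}=\Lambda^{1/2}\cdot(\Lambda^{1/2}V^{-1}\Lambda^{1/2})\cdot\Lambda^{-1/2}\Sigma^{1/2},$$

and the middle factor is a contraction. Decreasingly ordered singular values satisfy $\sum_k\varsigma_k(AB)^4\le\sum_k\varsigma_k(A)^4\varsigma_k(B)^4$ (Horn and Johnson, 1991, Theorem 3.3.14). If $\lambda_k$ is the eigenvalue of $\Lambda$ associated with $\sigma_k^2$, then both $\lambda_k$ and $\sigma_k^2/\lambda_k$ are nondecreasing in $\sigma_k^2$. Therefore

$$\|P\Sigma P^\top\|_F^2\le\sum_k\lambda_k^2(\sigma_k^2/\lambda_k)^2=\|\Sigma\|_F^2.$$

As $C$ and $C'$ are multiples of $\Sigma$, the claim follows.

Use (7) with $B=\beta^\top$ and $B=b^\top$. Use it also with $B=\tilde\xi^\top$, conditionally on the second copy. For the second copy, use it with $B=b^\top$ and $B=\Omega^{1/2}$. Let $\gamma$ be a large universal multiple of $\sqrt{\ell\psi}$. By (C3), $\gamma\le\Delta/16$. Outside an event of probability $O(de^{-\ell})$, the conditions $v,\tilde v\le D$ imply

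$$|\beta^\top\xi|\le\gamma,\qquad|b^\top\xi|,\ |b^\top\tilde\xi|\le\gamma\|b\|,\qquad|\tilde\xi^\top\xi|\le\gamma^2.$$

For the last bound we used $|\tilde\xi^\top\xi|\lesssim\sqrt\ell\,\|\Omega^{1/2}\tilde\xi\|\lesssim\ell\|\Omega\|_F$. Hence

$$\big|\langle\Lambda\hat\theta,\Lambda\tilde\theta\rangle-\|b\|^2\big|\le2\gamma\|b\|+\gamma^2.\tag{8}$$

A certified target therefore has $\|b\|\le\Delta/4+3\gamma$.

With failure probability of the same order, (G1) gives $|\beta^\top e|\le\gamma$, and Proposition 1 gives $|\beta^\top E_1^\top a|\le\gamma$ whenever $v\le D$. By (6), a certified target has $|\mu^\top\beta-a^\top M\beta|\le\Delta/4+6\gamma$.

Finally, the reward noise is independent of $a$, and $v\le D$ implies $\|a\|^2\le D/m$. By (C4), it contributes at most $\Delta/4$ to $\hat f$, except with probability $2e^{-\ell}$. The total error is less than $\Delta$. ∎

### A.3. Proof of Proposition 3

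We use the leave-one-out argument familiar from ridge regression (see Mourtada and Rosasco, 2022). Condition on the set formed by the reference actions and the target. The matrix $V_+=V+\mu\mu^\top/m$ is then fixed, and the target is uniform in this set. Hence $\mathbb E\,\mu\mu^\top\preceq V_+$. Since $H\preceq V_++C$, the vector $w=V_+^{-1}\mu$ satisfies

$$\mathbb E\,\mu^\top w\le d,\qquad\mathbb E\|\Lambda w\|^2\le\operatorname{tr}\Lambda,\qquad\mathbb E\|w\|_H^2\le d+\operatorname{tr}\Lambda^{-1}C.$$

For each copy of the target noise we also have

$$\mathbb E\|V^{-1}e\|_H^2=\mathbb E\big[\operatorname{tr}V^{-1}C'+\operatorname{tr}V^{-1}CV^{-1}C'\big]\le\operatorname{tr}\Lambda^{-1}C'+\operatorname{tr}\Lambda^{-2}CC',$$

because $V\succeq\Lambda$ and $C'$ is a multiple of $C$.

By Markov's inequality, with probability at least $11/16$, each of these five variables is at most 16 times its bound. In that event $\mu^\top w\le m/2$. The Sherman–Morrison formula $V^{-1}\mu=w/(1-\mu^\top w/m)$ then gives

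$$\|b\|\le8\sqrt{\operatorname{tr}\Lambda}=\Delta/8,\qquad\|V^{-1}\mu\|_H\le2\|w\|_H.$$

Except with further probability $O(de^{-\ell})\le1/16$, Proposition 1 and (C2) give $v,\tilde v\le D$, and (8) gives $\langle\Lambda\hat\theta,\Lambda\tilde\theta\rangle\le(\|b\|+\gamma)^2\le\Delta^2/16$. ∎

### A.4. Proof of the upper bound in Theorem 4

Assume first that $N\le K$.

**The parameters are admissible.** We claim that

$$\begin{gathered}d\le m_0\le N,\qquad N\nu'\le m_0\nu,\qquad N\|\Lambda_0\|_F\le m_0,\\ \|\Sigma\|_F\le\nu',\qquad s_{1/2}^2\le N\nu',\qquad s_{2/3}^3\le N\nu\nu'.\end{gathered}\tag{9}$$

In cases 1 and 2, the fifth relation follows from $s_{1/2}^2\le d^{1/2}s_{2/3}^{3/2}\le pN^2$. The others follow directly from (1) and $\|\Lambda_0\|_F\le1$.

In case 3, all but the last follow directly from (1) and $N\le K$. The last reads $Km_0s_{2/3}^3\le N^3$, which follows from (1) when $m_0=d$. For the other value of $m_0$, we may assume $\Sigma\ne0$. Hölder's inequality gives

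$$s_{2/3}\le s_{1/2}^{8/9}s_2^{1/9},\qquad s_1\le s_{1/2}^{2/3}s_2^{1/3},\qquad s_{4/3}\le s_{1/2}^{4/9}s_2^{5/9}.$$

The three matrices averaged in $\Lambda_0$ have Frobenius norms $d^{-1/2}$, $s_1^{1/2}/s_{1/2}$ and $s_{4/3}^{1/2}/s_{2/3}$. The first is the smallest, as all three matrices have trace one. Multiplying each of the other two by $s_{2/3}^3$ and substituting yields

$$\|\Lambda_0\|_F\,s_{2/3}^3\le s_{1/2}^2\|\Sigma\|_F\le\frac{N^2}K\cdot\frac NK\le\frac{N^2}K.$$

This proves (9).

The relations (9) imply $\nu\ge\nu'$, $s_{2/3}^3\le m_0\nu^2$ and $N\|\Sigma\|_F\le m_0\nu$. By (2) and (4),

$$\|\Lambda^{-1}C\|_F^2\lesssim\frac{m_0}{\bar\ell^2},\qquad\operatorname{tr}\Lambda^{-1}(C+C')+\operatorname{tr}\Lambda^{-2}CC'\lesssim\frac N{\bar\ell},\qquad\psi\le\frac{(1+4c_0)\Delta^2}{\bar\ell}.$$

Also $mn_r\Delta^2\ge\bar\ell N$. So (C1)–(C4) hold when $c_1$ is large enough.

**Length of a phase.** By Proposition 3, each trial at least halves $|U|-m$ in conditional expectation. A phase therefore has at most $2\ell$ trials, except with probability $K4^{-\ell}$.

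In case 3, a trial takes $O(mn+Kn'+mn_r)=O(\ell^2N/\Delta^2+K)$ steps. In cases 1 and 2, a Chernoff bound shows that the samples arrive within $O((n+\ell)/p)$ steps, except with probability $Ke^{-\ell}$. Including the $mn_r$ plays of each trial and step 3, a phase lasts

$$O\big(\ell^3N/\Delta^2+\ell^2/p\big)$$

steps. If $N>K$, it lasts $O(\ell K/\Delta^2)$ steps instead.

**Regret.** There are at most $T$ trials and $T$ phases. By Proposition 2 and a union bound, with probability $1-O(1/T)$ these length bounds hold and every recorded $\hat f_j$ is within $\Delta$ of $\mu_j^\top\beta$. An optimal action is then never eliminated, and every action played at accuracy $\Delta$ has gap at most $8\Delta$.

For any $\epsilon>0$, sum over the phases with $\Delta>\epsilon$ and bound the remaining regret by $8\epsilon T$. The total is

$$O\big(\ell^3\min\{K,N\}/\epsilon+\ell^2/p+\epsilon T\big).$$

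Optimizing $\epsilon$ gives the stated bound with probability $1-O(1/T)$, and hence in expectation. ∎

### A.5. Proof of the lower bound in Theorem 4

Call a number $N_0$ *hard* if $R_T^\star\gtrsim\sqrt{T\min\{K,N_0\}}$. A sum of boundedly many hard numbers is hard, so we treat the terms of (1) separately.

The number $d$ is hard. Indeed, let $k=\min\{K,d\}$, take $\mu_i=\sqrt k\,e_i$ for $i\le k$, and make the other actions copies of action 1. This embeds every $k$-armed unit-variance Gaussian bandit with means in $[0,1]$. Such bandits have minimax regret at least $\sqrt{(k-1)T}/27$ (Lattimore and Szepesvári, 2020, Theorem 15.2). We may therefore assume $K>\max\{d,100\}$.

The remaining arguments share the following scheme. Fix a policy and a candidate $N_0>0$. Set

$$\Delta^2=\varepsilon\min\{K,N_0\}/T,$$

where $\varepsilon$ is a small universal constant. Under a reference law $\mathbb P_0$, choose an action $j$ played at most $T/K$ times in expectation. Let $\mathcal E$ be the event that $j$ is played at most $20T/K$ times and delivers at most $20pT$ samples. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge0.9$.

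Deciding whether $\mathcal E$ occurs requires no data from $j$ beyond these quotas. On $\mathcal E$, other actions are played at least $0.8T$ times. We construct a law $\mathbb P_1$ under which $j$ is typically best by order $\Delta$, while $\mathbb P_1(\mathcal E)\ge1/2$.

#### A.5.1. The Frobenius term

We use the classical mixture method for signal detection (Ingster and Suslina, 2003). Let $N_0=\|\Sigma\|_F/p$. Under $\mathbb P_0$, all profiles vanish. Under $\mathbb P_1$, only $\mu_j=\Delta\beta$ is nonzero. In the eigenbasis of $\Sigma$, the coordinates of $\beta$ are $\pm\sigma_k^2/\|\Sigma\|_F$, with independent uniform signs.

For the first $n=\lfloor20pT\rfloor$ samples of $j$,

$$1+\chi^2=\prod_k\cosh\Big(\frac{n\Delta^2\sigma_k^2}{\|\Sigma\|_F^2}\Big)\le\exp\Big(\frac{n^2\Delta^4}{2\|\Sigma\|_F^2}\Big)\le e^{200\varepsilon^2}.$$

Under $\mathbb P_1$, the rewards of $j$ have mean $\Delta$ whatever the signs are. The first $\lfloor20T/K\rfloor$ of them contribute a Kullback–Leibler divergence of at most $10\varepsilon$. So $\mathbb P_1(\mathcal E)\ge1/2$, the expected regret is at least $0.4T\Delta$, and $N_0$ is hard.

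#### A.5.2. A parameter aligned with one profile

Fix an integer $r$ with $c_2\log K\le r\le d/2$, where $c_2\ge100$ is a large universal constant. Let $g_0,\dots,g_K$ be independent $\mathcal N(0,I_r)$ vectors, and put $z_i=\Delta g_i/\sqrt r$. Action $i$ has mean reward $z_i^\top u/2$, where

$$u=g_0/\|g_0\|\ \text{ under }\mathbb P_0,\qquad u=g_j/\|g_j\|\ \text{ under }\mathbb P_1.$$

Under $\mathbb P_1$, with probability at least $0.95$,

$$3\Delta/4\le\|z_j\|\le2\Delta,\qquad|z_i^\top u|\le\Delta/4\quad(i\ne j).\tag{10}$$

In that event, every other action has gap at least $\Delta/4$.

In the *$(\kappa,\kappa')$-experiment*, the agent first observes $z_i+\mathcal N(0,I/\kappa)$ for each $i\ne j$, and $z_j+\mathcal N(0,I/\kappa')$. It then collects at most $T$ rewards adaptively, of which at most $20T/K$ come from $j$. The next lemma shows that the two precisions multiply, much as in the interactive correlation bounds of Hadar et al. (2019).

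**Lemma 7.** *Let $\rho=\min\{1,\kappa\Delta^2/r\}$ and $\rho'=\kappa'\Delta^2/r$. The laws of this experiment under $\mathbb P_0$ and $\mathbb P_1$ satisfy*

$$\mathrm{TV}^2\lesssim\frac{T\Delta^2}K+\frac{T\Delta^2}r\,\rho\rho'\log K.$$

**Proof.** Replace the rewards of $j$ by pure noise. Since $\mathbb E\|z_j\|^2=\Delta^2$, Pinsker's inequality shows that this changes either law by $O(\sqrt{T\Delta^2/K})$ in total variation.

Write $g_i=\bar g_i+\tilde g_i$, where $\bar g_i$ is the conditional mean given the initial observation. The two parts are independent isotropic Gaussians, and the observation is a fixed multiple of $\bar g_i$. The coordinate variance of $\bar g_i$ is at most $\rho$ for $i\ne j$, and at most $\rho'$ for $i=j$.

After the replacement, $\tilde g_j$ plays no role under $\mathbb P_0$. We may therefore realize the two versions of $u$ as

$$u_1=\frac{\bar g_j+\tilde g_j}{\|\bar g_j+\tilde g_j\|},\qquad u_0=\frac{\bar g_0+\tilde g_j}{\|\bar g_0+\tilde g_j\|},$$

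where $\bar g_0$ is an independent copy of $\bar g_j$. We have $\|u_1-u_0\|\le2\|\bar g_j-\bar g_0\|/\|g_j\|$. Cauchy–Schwarz and $\mathbb E\|g_j\|^{-4}=1/((r-2)(r-4))$ give $\mathbb E\|u_1-u_0\|^2\lesssim\rho'$.

Under both laws, the scalars $\zeta_i=\tilde g_i^\top u$, $i\ne j$, are i.i.d. Gaussians of the same variance, independent of $u$ and of all the $\bar g_i$. Use the same $\zeta_i$ in both experiments.

Conditionally on these coupled variables, the initial observations coincide. The mean reward of $i\ne j$ differs by $\Delta\,\bar g_i^\top(u_1-u_0)/(2\sqrt r)$. By the chain rule and convexity,

$$\mathrm{KL}\le\frac{T\Delta^2}{8r}\,\mathbb E\max_{i\ne j}\big(\bar g_i^\top(u_1-u_0)\big)^2\lesssim\frac{T\Delta^2}r\,\rho\rho'\log K.$$

The last step uses that the vectors $\bar g_i$ of the actions $i\ne j$ are independent of $(u_0,u_1)$. ∎

Put $\sigma=\sigma_r$, assumed positive. Split $\mathbb R^d$ into the top $r$ eigendirections of $\Sigma$ and the rest, and set $\mu_i=(z_i,0)$ and $\beta=(u,0)/2$. To simulate the policy, it suffices to produce samples with covariance $\sigma^2I$ on the first block and no noise elsewhere, because the missing noise can be added. Gaussian samples can be generated from their average, which is a sufficient statistic.

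*Cases 1 and 2.* Since $pT\ge\log K$, with probability at least $1-K2^{-6pT}\ge0.99$ no action delivers more than $\lceil6pT\rceil$ samples. So we can simulate the policy with $\kappa=\kappa'\asymp pT/\sigma^2$. The bound of Lemma 7 is $O(\varepsilon)$ for

$$N_0=r(\sigma^2/p)^{2/3}/\log K.\tag{11}$$

*Case 3.* Until $j$ exceeds its quota, we can simulate the policy with $\kappa=\infty$ and $\kappa'=20T/(K\sigma^2)$. The bound is $O(\varepsilon)$ for

$$N_0=r\sigma\sqrt K/\log K.\tag{12}$$

In both situations $\mathbb P_1(\mathcal E)\ge1/2$. The events $\mathcal E$ and (10) then occur together with probability at least $0.45$. On their intersection, the instance is admissible and the regret is at least $0.2T\Delta$. So (11) and (12) are hard.

#### A.5.3. Masking in case 3

We now show that

$$N_0=(Kd)^{1/3}r\sigma^{4/3}/\log K\tag{13}$$

is hard. By Lemma 7, it suffices to embed the same rewards so that the policy can be simulated with $\kappa\lesssim T\log K/(d\sigma^2)$ and $\kappa'\lesssim T/(K\sigma^2)$.

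**The instance.** Let $d_0=\lfloor d/2\rfloor$ and $h=\lfloor d_0/(100\log K)\rfloor$. Then $h\ge1$ and $h\asymp d/\log K$. By (G2) and a union bound over at most $K^h$ subsets, there is a matrix $\Phi\in\mathbb R^{K\times d_0}$ such that any $h$ of its rows $\phi_i$ form a matrix with singular values in $[1/2,2]$.

Let $F\in\mathbb R^{r\times d_0}$ have independent $\mathcal N(0,h\sigma^2/T)$ entries. Choose $\tau$ with $\mathbb P(\|F\|\le\tau)\ge0.99$, and set

$$\mu_i=(z_i+F\phi_i,\ \tau\phi_i,\ 0),\qquad\beta=\tfrac12(u,\ -F^\top u/\tau,\ 0).$$

The mean rewards are still $z_i^\top u/2$, and $\|\beta\|\le1$ whenever $\|F\|\le\tau$.

Let $Z\in\mathbb R^{K\times r}$ have rows $Z_i=z_i$, except that $Z_j=0$. Consider the masked observations

$$y_t=Z_{i_t}+F\phi_{i_t}+\mathcal N(0,\sigma^2I/2).$$

Adding independent noise to $y_t$ gives the first block of a sample of $i_t\ne j$. If $i_t=j$, we add $z_j+\mathcal N(0,\sigma^2I/2)$ instead. Within the quota, these last terms can be generated with $\kappa'=40T/(K\sigma^2)$. It remains to simulate the $y_t$.

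**The mask limits precision.** For a sequence of $t\le T$ actions, let $S\in\{0,1\}^{t\times K}$ be its incidence matrix. For a fixed sequence and given $Z$, each coordinate of $(y_1,\dots,y_t)$ has covariance

$$\Xi=\frac{\sigma^2}2I+\frac{h\sigma^2}TS\Phi\Phi^\top S^\top.$$

We claim that $S^\top\Xi^{-1}S\preceq\kappa I$ for every sequence, where $\kappa=54T/(h\sigma^2)$. If $t_i$ counts the plays of $i$, then

$$x^\top S^\top\Xi^{-1}Sx=\min_w\Big\{\frac2{\sigma^2}\sum_it_i(x_i-\phi_i^\top w)^2+\frac T{h\sigma^2}\|w\|^2\Big\}.$$

As in compressed sensing (Candès et al., 2006), sort the actions by decreasing $t_i$ into blocks of size $h$. Choose $w$ to fit $x$ exactly on the first block, with $\|w\|\le2\|x\|$. On each later block the residual has norm at most $5\|x\|$. The largest count in a block is at most the average count in the preceding one, so these largest counts sum to at most $T/h$. The minimum is thus at most $(50+4)T\|x\|^2/(h\sigma^2)$, as claimed.

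**Simulation.** Factor $\Xi=LL^\top$ by Cholesky decomposition in time order. Let $c_t^\top$ be row $t$ of $L^{-1}S$. It depends only on $i_1,\dots,i_t$, and $\sum_tc_tc_t^\top\preceq\kappa I$.

Given $(z_1,\dots,z_K,u)$, the rewards and the choices of actions reveal nothing about $F$ beyond the earlier masked observations. Hence whitening by $L^{-1}$ turns $y_t$ into a vector with conditional law $\mathcal N(Z^\top c_t,I_r)$, also under adaptive play. It suffices to generate these whitened vectors.

We do so by splitting Gaussian observations, an idea also behind the adaptive composition of Gaussian mechanisms (Smith and Thakurta, 2022). Let $cc^\top\preceq Q$, and consider independent variables

$$y\sim\mathcal N(c^\top z,1),\qquad Y'\sim\mathcal N\big((Q-cc^\top)z,\ Q-cc^\top\big).$$

Their likelihood ratio against $z=0$ is $\exp(z^\top Y-z^\top Qz/2)$, where $Y=cy+Y'\sim\mathcal N(Qz,Q)$. So $Y$ is sufficient, and $(y,Y')$ can be generated from $Y$ without knowing $z$.

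The $(\kappa,\kappa')$-experiment supplies such a $Y$ for each column $z$ of $Z$, with $Q=\kappa I$. Its $j$-th entry is pure noise, which we generate ourselves. At step $t$, split with $c=c_t$, output $y$, and continue with $Y'$ and $Q-c_tc_t^\top$. Given the instance and the history, the retained vector always has the required law. Since $\sum_tc_tc_t^\top\preceq\kappa I$, the splitting is always possible.

The simulation is therefore exact, and Lemma 7 gives $\mathbb P_1(\mathcal E)\ge1/2$. Intersecting with (10) and $\|F\|\le\tau$ shows that (13) is hard.

#### A.5.4. Combining the bounds

For $\alpha\in\{1/2,2/3\}$, monotonicity of the eigenvalues gives

$$s_\alpha\le(1+\log d)\max_{r\le d}r\sigma_r^{2\alpha}\lesssim\log d\,\max_{r\le d/2}r\sigma_r^{2\alpha}.$$

Consider a term of (1) containing $s_\alpha$. If the last maximum is attained at some $r\ge c_2\log K$, then this term divided by $\log^2(Kd)$ is hard, by (11), (12) or (13).

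Otherwise, using $d\le K$, the term is at most a constant times

$$\log^2(Kd)\,(\sigma_1^2/p)^\alpha\le\log^2(Kd)\,(d+\|\Sigma\|_F/p),$$

and the same conclusion holds. So $N/\log^2(Kd)$ is hard. ∎

### A.6. Proof of Proposition 5

Run the algorithm with $\tilde\Sigma=\Sigma+2pI$. This changes $\min\{K,N\}$ by at most a constant factor. Increase $n$ and $n'$ to at least a number $n_0$, which preserves (C1)–(C4).

Whenever an average of $n$ samples of action $i$ is required, take $n$ further pairs $(x,x')$ and let $\hat\Sigma_i$ be the average of $(x-x')(x-x')^\top/2$. Then $\mathbb E\|\hat\Sigma_i-\Sigma_i\|_F\le2L^2/\sqrt n$. Except with probability $2L^2/(p\sqrt n)$, this error is at most $p$, and so $\tilde\Sigma-\hat\Sigma_i\succeq pI$. Add independent $\mathcal N(0,(\tilde\Sigma-\hat\Sigma_i)/n)$ noise to the required average, or no noise if this matrix is not positive semidefinite.

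An indicator function smoothed by a Gaussian of covariance at least $pI$ has third directional derivatives of size $O(p^{-3/2})$. Center the average, scale it by $\sqrt n$, and replace its $n$ samples one at a time by Gaussians with the same first two moments (Lindeberg's method). By Taylor's formula, the total variation cost is $O(L^3p^{-3/2}n^{-1/2})$. Replacing the resulting covariance $\tilde\Sigma-\hat\Sigma_i+\Sigma_i$ by $\tilde\Sigma$ costs $O(\|\hat\Sigma_i-\Sigma_i\|_F/p)$.

Each modified average is thus within $O((1+L^3p^{-3/2})/\sqrt{n_0})$ of $\mathcal N(\mu_i,\tilde\Sigma/n)$ in total variation. There are $O(\ell)$ phases, because a completed phase lasts at least $\Delta^{-2}$ steps. On the good event of Appendix A.4, the Gaussian algorithm therefore uses $O(K\ell^2)$ averages.

For $n_0=\operatorname{poly}(K,L,1/p,\ell,1/\delta)$, all these averages can be coupled with the modified ones, except with probability $\delta$. The additional samples multiply the length of a trial by a constant and add $O(n_0/p)$ steps. The additive cost in regret is $O(\ell n_0/p)$. ∎

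### A.7. Proof of Proposition 6

For the upper bound, evaluate the surviving actions among $1,\dots,k^\star$ directly in each phase. If $k^\star<K$, apply steps 1–3 of the algorithm to the other actions with $p=p_{k^\star+1}$, and then eliminate jointly. Since $N_{\rm pas}(p)<k^\star+1$, Appendix A.4 gives regret $\tilde O(\sqrt{k^\star T}+1/p_1)$.

For the lower bound, apply Appendix A.5 to the first $k^\star$ actions with $p=p_{k^\star}$. The argument for $d$ is unchanged. In A.5.1 and A.5.2, choose $j$ among these actions and give all further actions the profile zero. Their data do not depend on the instance, and their gaps are at least $\Delta/4$ on the events considered. The proofs use only upper bounds on the delivery probabilities of the first $k^\star$ actions. Since $\min\{k^\star,N_{\rm pas}(p_{k^\star})\}=k^\star$, the result follows. ∎
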